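\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\rej}{\mathrm{rej}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\Peel}{\mathrm{Peel}}

\title{A Characterization of Learnability under Arbitrary Covariate Shift}
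\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In PQ learning, a learner is trained on one distribution and tested on an arbitrary other one, from which it sees only unlabeled points. It may abstain, provided that it rarely does so on the training distribution. Goldwasser, Kalai, Kalai and Montasser showed that every binary class of finite VC dimension is learnable in this model. We determine what is learnable beyond binary classification.

We introduce the abstention dimension and show that it gives the realizable sample complexity of PQ learning, for every class and every bounded loss, up to constant factors in the sample size and the accuracy. For multiclass prediction with any number of labels, it follows that learnability is governed by the graph dimension, so some PAC learnable classes are not PQ learnable. For prediction with lists of $k$ labels, it is governed by a new parameter, the $k$-graph dimension, and the guarantee extends to noisy data. When this parameter is $d$, the worst-case sample complexity for error $\epsilon$ and abstention rate $\rho$ is $\widetilde\Theta_k(d/(\epsilon^k\rho))$.
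\end{abstract}

\section{Introduction}
\label{sec:intro}

The PAC model \cite{Val84} assumes that training and test examples have the same distribution. Under this assumption, the learnable classification problems are known exactly. The VC dimension settles the binary case. The DS dimension \cite{DS14} settles the case of arbitrarily many labels \cite{BCD22}, and the $k$-DS dimension does so when the learner may answer with a list of $k$ labels \cite{CP23}.

Deployed predictors, however, often face \emph{covariate shift}: the labeling rule stays fixed, while the distribution of inputs changes from $P$ to $Q$. If $Q$ is arbitrary, accurate prediction is impossible, even with unlabeled data from $Q$ \cite{BLLP10}. The \emph{PQ learning} model of \cite{GKKM20} gets around this by allowing the learner to abstain. The learner must make few errors under $Q$ and must rarely abstain under $P$. The main result of \cite{GKKM20} is that $\widetilde O(d/\epsilon^2)$ examples make both quantities at most $\epsilon$ for every binary class of VC dimension $d$. So with two labels, everything that is PAC learnable is also PQ learnable.

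Does this remain true for richer prediction tasks? To our knowledge, no characterization of PQ learnability was known for classification with unboundedly many labels, for list prediction, or for regression. We give one that covers all three.

Lists are a natural case to consider. A system that shortlists diagnoses may be trained in one hospital and used in another. We would like its shortlists to remain valid in the second hospital, and we would like it to decline only those cases that are unlike the ones it was trained on. Conformal methods provide valid prediction sets under covariate shift when the likelihood ratio of $Q$ to $P$ is known or can be estimated \cite{TBCR19}. Here we assume nothing about $Q$.

Lists are also where the existing approach breaks down. The algorithm of \cite{GKKM20} abstains on regions where two hypotheses that fit the data disagree, and its analysis uses uniform convergence over these regions. A list can absorb such disagreement. For example, the class of all binary functions is trivial to learn with lists of size two, although its disagreement regions are arbitrary sets.

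\section{Overview of results}
\label{sec:overview}

We address two questions:
\begin{enumerate}
\item \emph{Which classes can be learned under arbitrary covariate shift, for a given loss?}
\item \emph{How many examples does each such class require?}
\end{enumerate}
Let $m(\epsilon,\rho)$ be the number of examples needed to achieve expected loss $\epsilon$ under $Q$ and expected abstention rate $\rho$ under $P$ (Definition~\ref{def:pq}). We associate with every class and every bounded loss a scale-sensitive parameter $D(\gamma)$, the \emph{abstention dimension} (Definition~\ref{def:abs}), and prove:
\[
\textit{PQ learnability}\iff\textit{finite abstention dimension at every scale.}
\]
The two directions come with matching bounds.

\begin{theorem}[Finite abstention dimension is necessary]
\label{thm:nec}
For every class and loss, every $\epsilon>0$ and every $0<\rho\le 1/16$,
\[
m(\epsilon,\rho)\ge\frac{D(9\epsilon)-1}{128\rho}.
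\]
This holds even if the learner is told $Q$.
\end{theorem}

\begin{theorem}[Finite abstention dimension is sufficient]
\label{thm:suff}
For every class and loss and all $\epsilon,\rho>0$,
\[
m(\epsilon,\rho)\le\frac{38\,D(\epsilon/2)}{\rho}.
\]
\end{theorem}

These bounds apply to each class separately and involve no logarithmic factors. They add information even for binary classes, where the VC dimension does not determine the sample complexity (Example~\ref{ex:binary}).

For lists, the condition at all scales reduces to the finiteness of one integer, which we call the \emph{$k$-graph dimension} (Definition~\ref{def:graph}). For $k=1$ it is the graph dimension of \cite{Nat89}. Below, $L_P(h)$ denotes $\Pr_{(x,y)\sim P}[h(x)\ne y]$, and $O_k(\cdot)$ hides factors that depend only on $k$.

\begin{theorem}[Multiclass and list prediction]
\label{thm:list}
A class $\cH\subseteq\Y^\X$ is PQ learnable with lists of size $k$ if and only if its $k$-graph dimension $d$ is finite. Moreover, if $1\le d<\infty$ and $\epsilon\in(0,1)$, the following hold.
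\begin{enumerate}
\item In the realizable case, $m(\epsilon,\rho)=O_k\big(d\log(2/\epsilon)/(\epsilon^k\rho)\big)$.
\item For every $\eta\ge0$ and $n\in\N$, there is a learner with the following guarantee. Let $P,Q$ be any distributions on $\X\times\Y$, and let $h\in\cH$ satisfy $L_P(h)\le\eta$. From $n$ labeled examples of $P$ and $n$ unlabeled examples of $Q$, the learner outputs a predictor $g$ with
\[
\E[\err_Q(g)]\le L_Q(h)+\epsilon,\qquad
\E[\rej_P(g)]\le\frac{180k\eta}{\epsilon}+O_k\!\left(\frac{d\log(2/\epsilon)\log(n+2)}{\epsilon^k\,n}\right).
\]
\end{enumerate}
\end{theorem}

Without covariate shift, the realizable sample complexity of list learning is linear in $1/\epsilon$ for every $k$ \cite{CP23,Pab26}. Under shift, the exponent does grow with the list size.

\begin{theorem}[The exponent $k$ is optimal]
\label{thm:exponent}
For all $k,d\in\N$, there is a class with $k+1$ labels and $k$-graph dimension at most $2d$ such that, for lists of size $k$, all $\epsilon>0$ and all $0<\rho\le1/16$,
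\[
m(\epsilon,\rho)\ge\frac1{128\rho}\left(d\left\lfloor\frac1{9(k+1)\epsilon}\right\rfloor^k-1\right).
\]
\end{theorem}

For fixed $k$, the term $\eta/\epsilon$ in Theorem~\ref{thm:list} is also necessary (Remark~\ref{rem:noise}).

The characterization shows that PAC and PQ learnability come apart beyond the binary case. Some PAC learnable classes are not PQ learnable with lists of any size. With $p\ge3$ labels, there is a class for which lists of size $2$ suffice without shift, while under shift only the list of all $p$ labels works (Example~\ref{ex:sep}). For a PAC learnable class, lists make no difference: either one label suffices under shift, or no list size does (Proposition~\ref{prop:collapse}). Finally, for regression and other bounded metric losses, PQ learnability is equivalent to finiteness of the scaled graph dimension at all scales (Corollary~\ref{cor:metric}). All of our results concern sample complexity, and we make no claims about running time.

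\paragraph{Roadmap.} Section~\ref{sec:prelim} defines the model and the dimensions. It also introduces \emph{peeling}, the basic step of our learner. Peeling commits to predictions on any group of test points where a small average loss can be guaranteed, and repeats until no such group remains. Section~\ref{sec:nec} proves Theorem~\ref{thm:nec}.

To analyze peeling, we need to show that few points drawn from $P$ survive it. We view the labeled points and the surviving points as the zeros and ones of a partial concept. Section~\ref{sec:sauer} proves a Sauer-type lemma for partial concepts that gives the required bound. Section~\ref{sec:graph} uses the same lemma to relate the abstention dimension to the graph dimensions, and proves Theorem~\ref{thm:exponent}.

Section~\ref{sec:suff} builds the learner. It hides some of its own training labels, mixes the corresponding points with the test points, and peels in stages while revealing the other labels. This gives Theorems~\ref{thm:suff} and~\ref{thm:list}.

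\subsection{Other related work}

\paragraph{Abstention under distribution shift} The closest work is \cite{GKKM20}, which also proves a worst-case lower bound of order $d/\epsilon^2$ for binary classes and treats noisy labels. In \cite{KK21a}, binary PQ learning is shown to be equivalent to reliable learning. The paper \cite{KK21b} charges a fixed price for abstaining, and gives a minimax procedure over the consistent hypotheses for binary classification and linear regression. Playing a minimax game on the test points, and predicting at a new point by adding it to a test set, are ideas that appear there. Efficient algorithms for particular classes and distributions are given in \cite{GSSV24,CGK26}, and \cite{GPW26} carries the model over to imitation learning.

\paragraph{Graph dimensions} The graph dimension determines whether every empirical risk minimizer is a multiclass learner \cite{DSBS15}, and its scaled version plays this role in realizable regression \cite{AHK23}. For these two tasks, our results therefore say that a class is PQ learnable exactly when every consistent proper rule PAC learns it. A graph dimension for list-valued classes is used in \cite{HMW24} to study uniform convergence. It differs from our $k$-graph dimension, which is a parameter of a single-valued class.

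\paragraph{Techniques} Our Sauer-type lemma counts shattered sets, as in Pajor's proof of Sauer's lemma \cite{Paj85}. This count was applied to partial concepts in \cite{AHHM21}. We use nested regions and doubling sample sizes to remove a logarithmic factor, an idea from Hanneke's analysis of monotone rules \cite{Han16}.

\section{Preliminaries and Definitions}
\label{sec:prelim}

\paragraph{Notation.} We fix a domain $\X$, a label set $\Y$, a prediction set $\Z$, a nonempty class $\cH\subseteq\Y^\X$ and a loss $\ell:\Z\times\Y\to[0,1]$. Throughout, we assume that every label $y$ has a prediction $z$ with $\ell(z,y)=0$. For the \emph{$k$-list loss}, $\Z$ consists of the nonempty subsets of $\Y$ of size at most $k$, and $\ell(z,y)=\mathbf 1[y\notin z]$. Multiclass classification is the case $k=1$. For a \emph{metric loss}, $\Z=\Y$ and $\ell$ is a metric.

For $f\in\cH$ and $A\subseteq\X$, let $\cH[f,A]$ be the set of $h\in\cH$ that agree with $f$ on $A$. A \emph{$p$-random subset} of a finite set contains each element independently with probability $p$. No measurability issues arise when $\X,\Y,\Z$ are countable. Otherwise, we make the customary assumption that the choices in our algorithm can be made measurably.

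\subsection{Dimensions and learnability}

A \emph{selective predictor} is a map $g:\X\to\Z\cup\{\bot\}$, where $\bot$ means abstention and $\ell(\bot,y)=0$. For distributions $P,Q$ on $\X\times\Y$, let
\[
\err_Q(g)=\E_{(x,y)\sim Q}\,\ell(g(x),y),\qquad \rej_P(g)=\Pr_{(x,y)\sim P}[g(x)=\bot].
\]
In the \emph{realizable} case, one target $h^*\in\cH$ labels both distributions. We then identify $P$ and $Q$ with their marginals on $\X$.

\begin{definition}[PQ learning \cite{GKKM20}]
\label{def:pq}
Let $m(\epsilon,\rho)$ be the least $n\ge0$ for which some randomized learner has the following guarantee, or $\infty$ if there is none. For all $h^*\in\cH$ and all distributions $P,Q$ on $\X$, given $n$ i.i.d.\ points from $P$ labeled by $h^*$ and $n$ i.i.d.\ unlabeled points from $Q$, it outputs $g$ with $\E[\err_Q(g)]\le\epsilon$ and $\E[\rej_P(g)]\le\rho$. The class is \emph{PQ learnable} if $m(\epsilon,\rho)<\infty$ for all $\epsilon,\rho>0$.
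\end{definition}

By Markov's inequality, asking for guarantees with high probability defines the same learnable classes.

For $V\subseteq\cH$ and a nonempty finite family of points $(x_i)_{i\in B}$, possibly with repetitions, define
\[
\val(V,B)=\inf_{(\pi_i)_{i\in B}}\ \sup_{h\in V}\ \frac1{|B|}\sum_{i\in B}\E_{z\sim\pi_i}\,\ell(z,h(x_i)),
\]
where each $\pi_i$ is a distribution on $\Z$, and $\val(\emptyset,B)=0$. This is the best average loss that can be guaranteed on $B$ when the target is only known to lie in $V$. It is nondecreasing in $V$.

\begin{definition}[Abstention dimension]
\label{def:abs}
Let $\gamma>0$. A finite set $S\subseteq\X$ is \emph{$\gamma$-shattered} if there is a \emph{pivot} $f\in\cH$ such that
\[
\val(\cH[f,S\setminus B],B)\ge\gamma\qquad\text{for every nonempty }B\subseteq S.
\]
The abstention dimension $D(\gamma)$ is the supremum of the sizes of $\gamma$-shattered sets.
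\end{definition}

In words, whichever labels of the pivot we hide, the remaining labels are not enough to predict them with average loss below $\gamma$.

\begin{definition}[$k$-graph dimension]
\label{def:graph}
A finite set $S\subseteq\X$ is \emph{$k$-graph shattered} if there is a pivot $f\in\cH$ with the following property. For every $B\subseteq S$, there are $h_1,\dots,h_k\in\cH[f,S\setminus B]$ such that $f(x),h_1(x),\dots,h_k(x)$ are pairwise distinct at every $x\in B$. The $k$-graph dimension $d^k_G$ is the supremum of the sizes of such sets.
\end{definition}

For comparison, $S$ is \emph{$k$-DS shattered} \cite{CP23} if $\cH|_S$ has a finite nonempty subset $F$ in which, for every member and every $x\in S$, at least $k$ other members differ from it exactly at $x$. The corresponding dimension is denoted by $d^k_{DS}$.

\begin{observation}
\label{obs:order}
For the $k$-list loss, $d^k_{DS}\le d^k_G\le D(1/(k+1))$.
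\end{observation}
\begin{proof}
Let $F$ witness that $S$ is $k$-DS shattered, let $f\in F$, and let $B\subseteq S$. For $j=1,\dots,k$, construct $h_j$ by starting at $f$ and visiting the points $x\in B$ in turn. At each one, move within $F$, changing only the label of $x$, to a label outside $\{f(x),h_1(x),\dots,h_{j-1}(x)\}$. This is possible because at least $k+1$ labels are available. Hence $S$ is $k$-graph shattered.

For the second inequality, take $f,h_1,\dots,h_k$ as in Definition~\ref{def:graph}. At each $x\in B$, every list misses at least one of their labels. Averaging over these $k+1$ hypotheses shows that the value on $B$ is at least $1/(k+1)$.
\end{proof}

\begin{example}
\label{ex:sep}
Let $\X=\N$.
\begin{enumerate}
\item For each finite $W\subseteq\N$, let $h_W$ take the label $W$ on $W$ and the label $0$ elsewhere (see \cite{DSBS15}). This class is PAC learnable. Indeed, one nonzero label reveals the target, and predicting $0$ when none has been seen gives expected error at most $\max_{a\in[0,1]} a(1-a)^n\le1/n$. But every finite $S$ is $k$-graph shattered, for every $k$: use the pivot $h_\emptyset$ and the hypotheses $h_{B\cup\{w_j\}}$ for distinct $w_1,\dots,w_k\notin S$.
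\item Let $p\ge3$ and $\cH=\bigcup_{s=1}^{p-1}\{0,s\}^\N$. By the same argument, $\cH$ is PAC learnable with lists of size $2$. But $d^k_G=\infty$ for every $k<p$: use the zero pivot, and let $h_s$ equal $s$ on $B$ and $0$ elsewhere.
\end{enumerate}
\end{example}

\begin{example}
\label{ex:binary}
Consider binary classification. For thresholds on the line, $D(\gamma)\le2$ for all $\gamma$, because each point of a shattered set must be able to change its label alone. For the class of indicators of sets of size at most one on $\N$, any $r$ points are $1/(2r)$-shattered. To see this, take the zero pivot, and average over a target that is zero with probability $1/2$ and is otherwise the indicator of a random point of $B$. Both classes have VC dimension $1$. By Theorems~\ref{thm:nec} and~\ref{thm:suff}, for small $\epsilon$ and $\rho$ their sample complexities are $O(1/\rho)$ and $\Omega(1/(\epsilon\rho))$, respectively.
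\end{example}

\subsection{Hard sets and peeling}
\label{sec:peel}

Fix $\gamma>0$. A \emph{pool} is a finite family of points $(u_i)_{i\in U}$. We apply the notation $\val(V,B)$ and $\cH[f,A]$ to sets of positions $A,B\subseteq U$ in the obvious way.

\begin{definition}[Hard set]
A set $R\subseteq U$ is \emph{hard} for $V\subseteq\cH$ if $\val(V,B)\ge\gamma$ for every nonempty $B\subseteq R$.
\end{definition}

Hardness is preserved when $R$ shrinks or $V$ grows. A set that is hard for $\cH[f,A]$ is disjoint from $A$, because a single point with a known label has value $0$.

\begin{definition}[Peeling]
The procedure $\Peel(V,R)$ repeats the following step while some nonempty $B\subseteq R$ has $\val(V,B)<\gamma$. It assigns distributions $(\pi_i)_{i\in B}$ such that
\begin{equation}
\label{eq:peel}
\sum_{i\in B}\E_{z\sim\pi_i}\,\ell(z,h(u_i))\le\gamma|B|\qquad\text{for all }h\in V,
\end{equation}
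and removes $B$ from $R$. It returns the remaining set, which is hard for $V$. All choices follow a fixed rule that depends only on the pool, $V$ and $R$.
\end{definition}

\section{Finite abstention dimension is necessary}
\label{sec:nec}

We let $P$ cover a random half of a shattered set. A small sample does not reveal which half this is. The learner must therefore predict on much of the other half too, and there the target can be changed without changing the data.

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Let $S=\{x_0,x_1,\dots,x_N\}$ be $9\epsilon$-shattered with pivot $f$, where $N\ge1$. Suppose that a learner meets Definition~\ref{def:pq} with $n\le N/(128\rho)$. It suffices to derive a contradiction.

Let $Q$ be uniform on $x_1,\dots,x_N$, and set $q=16\rho/N$. Then $qN\le1$ and $nq\le1/8$. For $A\subseteq[N]$, let $P_A$ put mass $q$ on each $x_i$ with $i\in A$, and the remaining mass on $x_0$. Let $r_i(A)$ be the probability that the learner abstains at $x_i$ when the distributions are $P_A,Q$ and the target is $f$. The abstention guarantee gives $\sum_{i\in A}r_i(A)\le\rho/q$.

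For $i\notin A$, the distributions $P_A^n$ and $P_{A\cup\{i\}}^n$ have total variation distance at most $nq$. Hence $r_i(A)\le r_i(A\cup\{i\})+nq$. For a uniformly random $A$, it follows that
\[
\E\sum_{i\notin A}r_i(A)\le\E\sum_{i\in A}r_i(A)+\frac{nqN}2\le\frac N{16}+\frac N{16}=\frac N8.
\]
Let $B(A)=\{i\notin A:r_i(A)\le1/2\}$. Then $\E|B(A)|\ge N/2-2\cdot N/8=N/4$. Fix $A$ such that $B=B(A)$ has size at least $N/4$.

For $i\in B$, let $\pi_i$ be the distribution of the learner's prediction at $x_i$, conditioned on not abstaining. Let $V$ be the set of hypotheses that agree with $f$ on $S\setminus\{x_i:i\in B\}$. They all agree with $f$ on the support of $P_A$, so the learner's input has the same distribution for every target in $V$. The supremum of its expected error over these targets is therefore at least
\[
\sup_{h\in V}\frac1N\sum_{i\in B}\frac12\,\E_{z\sim\pi_i}\,\ell(z,h(x_i))\ge\frac{|B|}{2N}\,\val(V,B)\ge\frac{9\epsilon}8>\epsilon.
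\]
This is the desired contradiction. The same $Q$ was used throughout, so knowing it does not help.
\end{proof}

\section{A Sauer-type lemma for partial classes}
\label{sec:sauer}

A \emph{partial class} on a finite set $U$ is a set $\cC\subseteq\{0,1,\star\}^U$. It \emph{shatters} $W\subseteq U$ if $\cC|_W\supseteq\{0,1\}^W$, and its VC dimension is the largest size of a shattered set. Let $\sh(\cC)$ be the number of shattered sets, so that $\sh(\emptyset)=0$.

We want to show that a concept which vanishes on a random subset has few ones. For total classes, this follows from Sauer's lemma and a union bound. A partial class of bounded VC dimension, however, need not extend to a total class of polynomial size \cite{AHHM21}. We therefore bound an exponential moment directly. The parameter $a$ below will allow for noisy labels.

\begin{lemma}
\label{lem:sauer}
Let $p\in(0,1)$, $a\in[0,1)$ and $b=1+p(1-a)/(1-p)$. For a partial class $\cC$ on $U$ and $A\subseteq U$, let
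\[
\Phi(\cC,A)=\max_{c\in\cC}\ a^{|\{i\in A:\,c(i)\ne0\}|}\ b^{|\{i\notin A:\,c(i)=1\}|},
\]
where $0^0=1$ and an empty maximum is $0$. If $A$ is a $p$-random subset of $U$, then $\E\,\Phi(\cC,A)\le\sh(\cC)$.
\end{lemma}
\begin{proof}
We induct on $|U|$. If $U$ is empty, both sides equal $1$ when $\cC$ is nonempty and $0$ otherwise.

Now fix $i\in U$. Let $\cC'$ be the restriction of $\cC$ to $U\setminus\{i\}$. For $v\in\{0,1\}$, let $\cC_v\subseteq\cC'$ consist of the restrictions of the concepts with $c(i)=v$. A set shattered by any of these three classes is shattered by $\cC$. If both $\cC_0$ and $\cC_1$ shatter $W$, then $\cC$ also shatters $W\cup\{i\}$. Thus
\begin{equation}
\label{eq:sh}
\sh(\cC')\le\sh(\cC),\qquad\sh(\cC_0)+\sh(\cC_1)\le\sh(\cC).
\end{equation}

Write $\Phi',\Phi_0,\Phi_1$ for the values of $\Phi(\cdot,A\setminus\{i\})$ on $\cC',\cC_0,\cC_1$. Since $\Phi_0,\Phi_1\le\Phi'$, we have
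\begin{align*}
\Phi(\cC,A)&\le\max(\Phi_0,a\Phi')\le a\Phi'+(1-a)\Phi_0&&\text{if }i\in A,\\
\Phi(\cC,A)&\le\max(\Phi',b\Phi_1)\le\Phi'+(b-1)\Phi_1&&\text{if }i\notin A.
\end{align*}
The event $i\in A$ is independent of $A\setminus\{i\}$, and $(1-p)(b-1)=p(1-a)$. The induction hypothesis and \eqref{eq:sh} now give
\[
\E\,\Phi(\cC,A)\le(pa+1-p)\,\sh(\cC')+p(1-a)\big(\sh(\cC_0)+\sh(\cC_1)\big)\le\sh(\cC).\qedhere
\]
\end{proof}

\begin{corollary}
\label{cor:sauer}
Let $\cC$ have VC dimension at most $d$. Suppose that for every $A\subseteq U$ we are given a concept $c_A\in\cC$ that is $0$ on $A$, and let $M(A)$ be its number of ones.
\begin{enumerate}
\item If $A$ is $p$-random and $\theta\in(0,1]$, then $\E\,M(A)\le\big(d\ln(1/\theta)+\theta|U|\big)/p$.
\item If $\beta\in(0,1]$ and $M(A)\ge\beta|U\setminus A|$ for every $A$, then $|U|\le(8d/\beta)\ln(8/\beta)$.
\end{enumerate}
\end{corollary}
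\begin{proof}
Apply Lemma~\ref{lem:sauer} with $a=0$, so that $b=1/(1-p)\ge e^p$. By Jensen's inequality,
\[
e^{p\,\E M(A)}\le\sh(\cC)\le\sum_{j\le d}\binom{|U|}j\le\theta^{-d}(1+\theta)^{|U|}.
\]
Taking logarithms proves the first part. For the second, take $p=1/2$ and $\theta=\beta/8$ to get $\beta|U|/2\le2d\ln(8/\beta)+\beta|U|/4$, and rearrange.
\end{proof}

Our first application shows that revealing a random set of labels leaves only small hard sets.

\begin{lemma}[Hard sets are small]
\label{lem:hard}
Suppose that $D=D(\gamma)<\infty$. Fix $f\in\cH$ and a pool $(u_i)_{i\in U}$. For $A\subseteq U$, let $M(A)$ be the largest size of a subset of $U$ that is hard for $\cH[f,A]$. If $A$ is $p$-random and $\theta\in(0,1]$, then
\[
\E\,M(A)\le\frac{D\ln(1/\theta)+\theta|U|}p.
\]
\end{lemma}
\begin{proof}
For each $A$, choose a largest hard set $R(A)$. It is disjoint from $A$, so we may define $c_A$ to be $0$ on $A$, $1$ on $R(A)$ and $\star$ elsewhere. By Corollary~\ref{cor:sauer}, it suffices to show that the class of all $c_A$ has VC dimension at most $D$.

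Suppose that it shatters $W$. For each nonempty $B\subseteq W$, there is an $A$ with $W\setminus B\subseteq A$ and $B\subseteq R(A)$. Hence
\[
\val(\cH[f,W\setminus B],B)\ge\val(\cH[f,A],B)\ge\gamma.
\]
Taking $B$ to be a singleton shows that the points $(u_i)_{i\in W}$ are distinct, since a repeated point would have value $0$. They therefore form a $\gamma$-shattered set, and $|W|\le D$.
\end{proof}

\section{Comparing the abstention and graph dimensions}
\label{sec:graph}

Given $f\in\cH$ and a finite $S\subseteq\X$, define a partial class $\cC^k_{f,S}$ on $S$ with one concept for each $(h_1,\dots,h_k)\in\cH^k$. Its value at $x$ is $0$ if the labels $f(x),h_1(x),\dots,h_k(x)$ are all equal, $1$ if they are pairwise distinct, and $\star$ otherwise. By Definition~\ref{def:graph}, this class has VC dimension at most $d^k_G$.

\begin{lemma}[Controlling the abstention dimension for lists]
\label{lem:listdim}
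For the $k$-list loss and $\gamma\in(0,1]$,
\[
D(\gamma)\le8\,d^k_G\,\gamma^{-k}\ln(8\gamma^{-k}).
\]
\end{lemma}
\begin{proof}
Let $S$ be $\gamma$-shattered with pivot $f$, and let $A\subseteq S$. We find a concept in $\cC^k_{f,S}$ that is $0$ on $A$ and has at least $\gamma^k|S\setminus A|$ ones. The lemma then follows from the second part of Corollary~\ref{cor:sauer}.

If $A=S$, use $(f,\dots,f)$. Otherwise let $B_0=S\setminus A$. For $j=1,\dots,k$, consider predicting the list $\{f(x),h_1(x),\dots,h_{j-1}(x)\}$ at each $x\in B_{j-1}$. These lists have size at most $k$. Since $S$ is $\gamma$-shattered, they miss some $h_j\in\cH[f,S\setminus B_{j-1}]$ on a set $B_j\subseteq B_{j-1}$ with $|B_j|\ge\gamma|B_{j-1}|$. (The supremum over hypotheses is attained, because the number of misses is a bounded integer.) Every $h_j$ agrees with $f$ on $A$, and $f,h_1,\dots,h_k$ are pairwise distinct at every point of $B_k$.
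\end{proof}

A similar argument handles metric losses. Following \cite{AHK23}, let the \emph{scaled graph dimension} $d_G(\gamma)$ be the supremum of the sizes of finite sets $S$ that have a pivot $f\in\cH$ with this property: for every $B\subseteq S$, some $h\in\cH[f,S\setminus B]$ satisfies $\ell(f(x),h(x))>\gamma$ at all $x\in B$.

\begin{corollary}[Metric losses]
\label{cor:metric}
For a metric loss and $\gamma\in(0,1]$,
\[
d_G(2\gamma)\le D(\gamma)\le\frac{24\,d_G(\gamma/2)}\gamma\ln\frac{24}\gamma.
\]
Hence, by Theorems~\ref{thm:nec} and~\ref{thm:suff}, $\cH$ is PQ learnable if and only if $d_G(\gamma)<\infty$ for all $\gamma>0$.
\end{corollary}
\begin{proof}
If $\ell(f(x),h(x))>2\gamma$, then every prediction has average loss at least $\gamma$ against the two labels $f(x)$ and $h(x)$. This proves the first inequality.

For the second, let $S$ be $\gamma$-shattered with pivot $f$. Associate with $h\in\cH$ the partial concept on $S$ that is $0$ where $h=f$, is $1$ where $\ell(f(x),h(x))>\gamma/2$, and is $\star$ elsewhere. These concepts form a class of VC dimension at most $d_G(\gamma/2)$. Given $A\subsetneq S$, consider predicting $f$ on $S\setminus A$. Some $h\in\cH[f,A]$ has average distance at least $5\gamma/6$ from $f$ there. Distances are at most $1$, so the distance exceeds $\gamma/2$ on at least a $\gamma/3$ fraction of $S\setminus A$. Apply Corollary~\ref{cor:sauer} with $\beta=\gamma/3$, using $h=f$ for $A=S$.
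\end{proof}

The proof of Lemma~\ref{lem:listdim} loses a factor of $\gamma$ in each of its $k$ steps. The next construction shows that this loss can occur.

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Let $\X$ be the disjoint union of the blocks $X_r=[r]^k\times[d]$ for $r\in\N$, and let $\Y=\{0,1,\dots,k\}$. A \emph{slab in direction} $s\in[k]$ is a set $\{x\in X_r:x_s=j\}$, where $r\in\N$ and $j\in[r]$. A hypothesis in $\cH$ picks a slab, say in direction $s$, and labels an arbitrary subset of it by $s$ and everything else by $0$.

Suppose that a nonempty set $S$ is $k$-graph shattered. Taking $B=S$ gives $k+1$ hypotheses, including the pivot, that together take all $k+1$ labels at each point of $S$. Fix a slab for each of them. Every point of $S$ lies in one of these slabs in each of the $k$ directions. With $k+1$ slabs in total, there are at most two ways to select one slab per direction, and each selection has at most $d$ points in its intersection. So $|S|\le2d$.

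Next we show that $X_r$ is $\frac1{(k+1)r}$-shattered with the zero pivot. Given a nonempty $B\subseteq X_r$, draw a target as follows. With probability $1/(k+1)$, take the zero function. Otherwise, pick one of the $kr$ slabs of $X_r$ uniformly, and label its intersection with $B$ by its direction. The target vanishes outside $B$. At each $x\in B$, each of the $k+1$ labels has probability at least $\frac1{(k+1)r}$. Every list omits some label, so the value on $B$ is at least $\frac1{(k+1)r}$.

Taking $r=\lfloor1/(9(k+1)\epsilon)\rfloor$ gives $D(9\epsilon)\ge dr^k$, which also holds trivially if $r=0$. Theorem~\ref{thm:nec} completes the proof.
\end{proof}

\begin{remark}
\label{rem:noise}
The same class shows how noise forces abstention. Suppose that $0<\eta r\le1$. Let $P$ spread mass $\eta r$ uniformly over $X_r$ and put the rest outside $X_r$, with all labels equal to $0$. Draw a target $h$ as above with $B=X_r$, and let $Q$ be uniform on $X_r$ and labeled by $h$. Then $L_P(h)\le\eta$ and $L_Q(h)=0$, and the learner's input is independent of $h$. A learner with expected abstention rate at most $\eta r/2$ predicts under $Q$ with probability at least $1/2$. It therefore has expected error at least $\frac1{2(k+1)r}$ for some target, whatever the sample size.
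\end{remark}

\section{Finite abstention dimension is sufficient}
\label{sec:suff}

Peeling gives a guarantee on average over a pool, whereas we need a guarantee at a fresh query point. We place the query in a pool that contains unlabeled points from both $P$ and $Q$. Whichever of the two distributions the query comes from, it is then exchangeable with a constant fraction of the pool.

\begin{algorithm}[H]
\caption{Peeling in stages, with scale $\gamma$, depth $J\ge1$ and tolerance $\tau\ge0$}
\label{alg:main}
\textbf{Input:} $n$ labeled examples from $P$ and $n$ unlabeled points from $Q$.\\
\textbf{Output:} A selective predictor $g$, whose value at $x$ is computed as follows.
\begin{algorithmic}[1]
\STATE Give each labeled example an independent \emph{level} in $\{0,\dots,J\}$, with $\Pr[\text{level}\ge t]=2^{-t}$ for $0\le t\le J$. Give level $0$ to the unlabeled points and to $x$.
\STATE Arrange all $2n+1$ points in uniformly random order to form a pool. For $t\ge1$, let $A_t$ be the set of positions of level at least $t$.
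\STATE Let $V_t$ be the set of hypotheses that mislabel at most $\tau$ of the examples in $A_t$.
\STATE Set $R_{J+1}=[2n+1]$. For $t=J,J-1,\dots,1$, set $R_t=\Peel(V_t,R_{t+1})$.
\STATE Let $i$ be the position of $x$. If $i\in R_1$, set $g(x)=\bot$. Otherwise, draw $g(x)$ from the distribution $\pi_i$ that was assigned when $i$ was removed.
\end{algorithmic}
\end{algorithm}

The error guarantee needs no assumption on the class.

\begin{lemma}
\label{lem:error}
Fix $h\in\cH$, and let $\mathcal E$ be the event that $h$ mislabels at most $\tau$ of the $n$ labeled examples. For a fresh point $x$ from $Q$, Algorithm~\ref{alg:main} satisfies $\E[\mathbf 1_{\mathcal E}\cdot\ell(g(x),h(x))]\le2\gamma$.
\end{lemma}
\begin{proof}
Condition on the ordered pool, on the set of $n+1$ positions that hold points from $Q$, and on the labels and levels at the other positions. This determines $\mathcal E$ and Steps 3 and 4. The position of $x$ remains uniform among these $n+1$ positions.

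On $\mathcal E$, we have $h\in V_t$ for every $t$. The sets removed by peeling are disjoint, so by \eqref{eq:peel} the expected losses against $h$ sum to at most $\gamma(2n+1)$ over the whole pool. The expected loss at $x$ is thus at most $\gamma(2n+1)/(n+1)\le2\gamma$.
\end{proof}

To bound the abstention rate, consider the following \emph{symmetric experiment}. Draw $n+1$ labeled examples from $P$ and $n$ unlabeled points from $Q$. Give all $n+1$ labeled examples random levels as in Step 1, and run Steps 2--4. Let $I$ be the set of positions of the labeled examples, and let
\[
W=|R_1\cap(I\setminus A_1)|.
\]

\begin{lemma}
\label{lem:sym}
Algorithm~\ref{alg:main} satisfies $\E[\rej_P(g)]=2\,\E[W]/(n+1)$.
\end{lemma}
\begin{proof}
Fix one of the $n+1$ labeled examples. It has level $0$ with probability $1/2$. Conditioned on this, its label is never used, and the experiment is a run of the algorithm with its point as the query. So it is counted in $W$ with probability $\E[\rej_P(g)]/2$. Sum over the $n+1$ examples.
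\end{proof}

\subsection{The realizable case}

\begin{proposition}
\label{prop:stages}
Suppose that $D=D(\gamma)<\infty$. In the realizable case, with $\tau=0$ and $J=n+1$, we have $\E[W]\le19D$.
\end{proposition}
\begin{proof}
Any point of a hard set forms a $\gamma$-shattered set by itself. So if $D=0$, then $R_1$ is empty. Assume that $D\ge1$.

Fix the ordered pool and the set $I$, so that only the levels are random. Put $A_0=I$, and define $W_t=|R_t\cap A_{t-1}|$ for $1\le t\le J$. The set $R_t$ is hard for $V_t=\cH[h^*,A_t]$, so it is disjoint from $A_t$. Thus $W_t$ counts the positions in $R_t\cap I$ of level exactly $t-1$. In particular, $W_1=W$.

Fix $1\le t\le J-1$ and condition on $A_{t+1},\dots,A_J$. This determines $R_{t+1}$. The positions in $R_{t+1}\cap I$ lie outside $A_{t+1}$. Their levels are conditionally independent, and each equals $j\in\{0,\dots,t\}$ with probability proportional to $2^{-j}$. Let
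\[
G=R_{t+1}\cap A_{t-1}
\]
be the set of those of level $t-1$ or $t$. Level $t-1$ is twice as likely as level $t$, which has two consequences. First, $\E|G|=3\,\E[W_{t+1}]$. Second, after conditioning on $G$ as well, $A_t\cap G$ is a $\frac13$-random subset of $G$.

Since $R_t\subseteq R_{t+1}$, the set $R_t\cap A_{t-1}$ is contained in $G$. It is hard for $V_t$, and hence for the larger class $\cH[h^*,A_t\cap G]$. Apply Lemma~\ref{lem:hard} to the pool indexed by $G$, with $p=1/3$ and $\theta=1/18$, and then remove the conditioning on the levels. This gives
\[
\E[W_t]\le3D\ln18+\frac{\E|G|}6\le9D+\frac12\,\E[W_{t+1}].
\]
Finally, $W_J\le n+1\le2^{J-1}$. Iterating the recursion yields $\E[W_1]\le18D+1\le19D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
We may assume that $D=D(\epsilon/2)$ is finite. Run Algorithm~\ref{alg:main} with $\gamma=\epsilon/2$, $n=\lfloor38D/\rho\rfloor$, $J=n+1$ and $\tau=0$. By Lemma~\ref{lem:error} with $h=h^*$, the expected error is at most $\epsilon$. By Lemma~\ref{lem:sym} and Proposition~\ref{prop:stages}, the expected abstention rate is at most $38D/(n+1)\le\rho$.
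\end{proof}

\subsection{Lists and the agnostic case}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
If $d=\infty$, then $\cH$ is not PQ learnable, by Observation~\ref{obs:order} and Theorem~\ref{thm:nec}. If $d<\infty$, then Lemma~\ref{lem:listdim} and Theorem~\ref{thm:suff} give learnability and the first bound. For the second bound, run Algorithm~\ref{alg:main} with
\[
\gamma=\epsilon/3,\qquad J=1,\qquad\tau=2\eta n+\ln(1/\gamma).
\]
In the analysis we use $q=\lceil2k/\gamma\rceil\le9k/\epsilon$.

\medskip\noindent\textbf{Bounding the error.}
Let $K$ be the number of training examples that $h$ mislabels. Then $\E[e^K]\le e^{(e-1)\eta n}\le e^{2\eta n}$, so $\Pr[K>\tau]\le\gamma$. If a list misses the label $y$ of $x$, then either $y\ne h(x)$ or the list misses $h(x)$. Lemma~\ref{lem:error} therefore gives $\E[\err_Q(g)]\le L_Q(h)+2\gamma+\gamma=L_Q(h)+\epsilon$.

\medskip\noindent\textbf{An auxiliary partial class.}
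In the symmetric experiment, fix the pool $(u_i)$, the set $I$ and the labels $(y_i)_{i\in I}$. Then $A_1$ is a $\frac12$-random subset of $I$. Define a partial class $\cC$ on $I$ with one concept for each $(h_1,\dots,h_q)\in\cH^q$. Its value at $i$ is $0$ if all the labels $h_j(u_i)$ equal $y_i$, is $1$ if they include at least $k$ distinct labels other than $y_i$, and is $\star$ otherwise. This class does not depend on $A_1$. We claim that its VC dimension is at most
\[
d'=8dq^k\ln(8q^k).
\]

Suppose that $\cC$ shatters $T\subseteq I$. The all-zero pattern provides $f\in\cH$ with $f(u_i)=y_i$ for all $i\in T$. Two positions of $T$ that held the same point would thus receive the same value from every concept. So $S=\{u_i:i\in T\}$ has $|T|$ elements.

Given $A\subseteq S$, take a $q$-tuple whose concept is $0$ on $A$ and $1$ on $S\setminus A$. Sample $k$ of its entries uniformly and independently. The resulting concept in $\cC^k_{f,S}$ is $0$ on $A$, and is $1$ at each point of $S\setminus A$ with probability at least $q^{-k}$. Some outcome therefore has at least $q^{-k}|S\setminus A|$ ones. The second part of Corollary~\ref{cor:sauer} gives $|S|\le d'$. It follows that $\sh(\cC)\le(n+2)^{d'}$.

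\medskip\noindent\textbf{From a hard set to a concept.}
Suppose that $R=R_1\cap(I\setminus A_1)$ has size $W\ge1$. Start with the lists $L_i=\{y_i\}$ for $i\in R$. Repeat the following step while $B=\{i\in R:|L_i|\le k\}$ has more than $W/2$ elements. Since $R$ is hard for $V_1$, some $h'\in V_1$ has $h'(u_i)\notin L_i$ for at least $\gamma|B|>\gamma W/2$ positions $i\in B$. Record $h'$, and add $h'(u_i)$ to $L_i$ for every $i\in B$.

Each list grows at most $k$ times, so there are fewer than $2k/\gamma\le q$ steps. There is also at least one step. Pad the recorded hypotheses to a $q$-tuple by repetition. Its concept in $\cC$ has at least $W/2$ ones outside $A_1$. It is nonzero on at most $q\tau$ positions of $A_1$, because each of its hypotheses lies in $V_1$.

\medskip\noindent\textbf{Bounding the abstention rate.}
Use Lemma~\ref{lem:sauer} with $p=a=1/2$ and $b=3/2$. We have just shown that
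\[
(3/2)^{W/2}\le1+2^{q\tau}\,\Phi(\cC,A_1),
\]
where the term $1$ covers the case $W=0$. The right side has expectation at most $2^{q\tau+1}(n+2)^{d'}$. By Jensen's inequality and the bound $2/\ln(3/2)<5$,
\[
\E[W]\le5\big(q\tau+1+d'\ln(n+2)\big).
\]
Lemma~\ref{lem:sym} now yields
\[
\E[\rej_P(g)]\le20q\eta+\frac{10\big(q\ln(1/\gamma)+1+d'\ln(n+2)\big)}{n+1}.
\]
Substituting $q\le9k/\epsilon$ and the value of $d'$ completes the proof.
\end{proof}

\appendix
\section{Lists and classes of finite Natarajan dimension}

The \emph{Natarajan dimension} $d_N$ is the supremum of the sizes of finite sets $S$ for which $\cH|_S$ contains a product of two-element sets. It is finite for every PAC learnable class \cite{Nat89}. We use the following bound from \cite{HL95}. A class on $N$ points, with at most $k$ labels at each point and Natarajan dimension at most $d_N$, has at most $\sum_{j\le d_N}\binom Nj\binom k2^j$ members.

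\begin{proposition}
\label{prop:collapse}
If $d_N<\infty$ and $d^k_G<\infty$ for some $k$, then $d^1_G<\infty$. In particular, a PAC learnable class that is PQ learnable with lists of some size is PQ learnable with single labels.
\end{proposition}
\begin{proof}
Work with the $k$-list loss and $\gamma=1/100$. By Lemma~\ref{lem:listdim}, $D(\gamma)$ is finite. Let $S$ be a $1$-graph shattered set of size $N$ with pivot $f$. For each $B\subseteq S$, choose $h_B\in\cH$ that differs from $f$ within $S$ exactly on $B$. We derive a contradiction for large $N$.

Apply Lemma~\ref{lem:hard} to the pool $S$, with $p=1/100$ and $\theta=10^{-4}$. For large $N$, it gives $\E[|A|+M(A)]\le0.03N$. Fix $A$ with $|A|+M(A)\le0.03N$. Let $R=\Peel(\cH[f,A],S)$ and $T=S\setminus(A\cup R)$, so that $|T|\ge0.97N$.

For each $B\subseteq T$, we have $h_B\in\cH[f,A]$. By \eqref{eq:peel}, the random lists assigned by peeling miss $h_B$ on at most $N/100$ points of $T$ in expectation. By Markov's inequality and averaging, there are fixed lists $(L_x)_{x\in T}$ that miss $h_B$ on at most $N/50$ points for at least half of the sets $B\subseteq T$.

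Each such $B$ is determined by three pieces of data: the set $E\subseteq T$ of misses, the set $B\cap E$, and the restriction of $h_B$ to $T\setminus E$. The first two can be chosen in at most
\[
\sum_{j\le N/50}\binom Nj2^j\le(100e)^{N/50}\le2^{0.17N}
\]
ways. The third takes values in the lists $L_x$. Given $E$, the bound of \cite{HL95} leaves at most $(Nk^2+1)^{d_N}$ choices for it. Hence $2^{0.97N-1}\le2^{0.17N}(Nk^2+1)^{d_N}$, which fails for large $N$. The last statement of the proposition follows from Theorem~\ref{thm:list}.
\end{proof}

\end{document}
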